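# Optimal running strategies when the oxygen uptake is a concave function of the anaerobic energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Aftalion proved that an optimal race has at most three arcs when the oxygen uptake σ is constant. We treat concave Lipschitz uptakes σ(e), under conditions on the drag and on the negative slopes of σ that reduce to inf σ′ > −1/τ in the basic model with drag v/τ. For races too long to be run at full force, an optimal strategy starts at maximal force and ends with a zero energy arc. It is unique if the drag is convex. The three-arc structure persists if σ is nonincreasing. If σ has a plateau longer than an explicit constant, we determine the order of the phases. For the drag v/τ and a piecewise affine rise, long plateau and drop, this gives at most eight arcs in a fixed order and an exact criterion for a final sprint. In contrast, a smooth concave uptake can produce infinitely many maximal force arcs.

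**Key-words:** Running race, oxygen uptake, optimal control, singular arc, state constraint, uniqueness.

## 1 Introduction

Keller [5, 6] proposed that a sufficiently long race should be run in three stages:

1. maximal force,
2. constant speed,
3. zero energy.

Hamburger [4] studied this model by the maximum principle. Bonnans and Aftalion [3, Theorems 3.2 and 3.16] proved this structure, the second stage being possibly absent, for a general drag and for a relaxed model of energy recreation. Their structure theorem requires a constant oxygen uptake σ. Aftalion [1, Theorem 3.2] obtained three arcs for the drag $v/\tau$ and the uptake $\sigma(e)=\alpha(e^0-e)$ with $\alpha\tau<1$, where $e$ is the anaerobic energy.

In longer races the uptake rises, stays at its maximum, and then drops. Simulations of this case show a fast start, a slower middle part and a final sprint [1, 3]. However, the order of the arcs is left without proof in [1, Section 4], and [2] gives approximations for a variant of the model.

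We extend the structure theorem to concave uptakes, which may have corners. Under hypotheses (H1)–(H3) below, which bound the negative slopes of σ, we prove

- uniqueness of the optimal strategy, if the drag is convex;
- the three-arc structure, if σ is nonincreasing;
- the order of the phases, if σ has a long plateau;
- a complete list of arcs for Keller's drag and the three-piece uptakes of [1, 2, 3] with a long plateau.

This list includes arcs of constant positive energy at the corners of σ. We also show that concavity and smoothness of σ do not imply a finite number of arcs.

Section 2 describes the models, and Section 3 states and proves the results. The construction of multipliers and the example with infinitely many arcs are in the appendices.

## 2 Presentation of the models

The speed $v$, the energy $e$ and the propulsive force $f\in[0,f_M]$ obey
$$\dot v=f-\phi(v),\qquad \dot e=\sigma(e)-fv. \tag{1}$$
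Keller's drag is $\phi(v)=v/\tau$.

### 2.1 First model: monotone uptake

Here σ is nonincreasing, so the uptake grows as energy is spent. Concave examples are a constant, the function $\alpha(e^0-e)$ of [1], and the minimum of these two, which is the second model of [3].

### 2.2 Second model: rise, plateau and drop

For $\alpha,\beta>0$ and $0\le\sigma_f,\sigma_r<\bar\sigma$, let
$$\sigma(e)=\min\{\sigma_f+\beta e,\ \bar\sigma,\ \sigma_r+\alpha(e^0-e)\}. \tag{2}$$
The case $\sigma_f=\sigma_r=0$ is formula (12) of [3]. The other cases appear in [1, 2].

### 2.3 Third model: energy recreation

After relaxation, recovery during deceleration adds a term $(1-f/f_M)R(v)$ to $\dot e$ [3, Section 3.3.3]. We keep this term in the analysis. Taking $R=0$ gives (1).

## 3 Mathematical analysis

### 3.1 Statement of the model

The state equation is
$$\dot v=f-\phi(v),\quad \dot e=\sigma(e)-fv+\Big(1-\frac f{f_M}\Big)R(v),\quad v(0)=0,\quad e(0)=e^0>0, \tag{3}$$
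and the problem is
$$\operatorname{Max}\int_0^Tv\,dt\quad\text{subject to (3)},\quad 0\le f\le f_M,\quad e\ge0. \tag{4}$$
A strategy that covers a given distance in minimal time $T$ solves (4). Our results therefore apply to the minimal time problem too.

Set
$$A=v+\frac R{f_M},\qquad K(v)=\int_0^vA,\qquad P=A\phi-R,\qquad w_s=P'+sA\quad(s\in\mathbb R).$$
When $R=0$, we have $K=v^2/2$ and $P=v\phi(v)$. The total energy $E=e+K(v)$ satisfies
$$\dot E=\dot e+A(v)\dot v=F,\qquad F:=\sigma(e)-P(v). \tag{5}$$
We assume throughout:

**(H1)** φ and $R$ are $C^2$ on $\mathbb R_+$, $\phi(0)=0$, $\phi'>0$, and $\phi(v_M)=f_M$ for some $v_M$. The function $R$ is nondecreasing, $R(0)=R'(0)=0$, and either $R\equiv0$ or $R>0$ on $(0,\infty)$.

**(H2)** σ is concave and Lipschitz on $\mathbb R_+$, and positive on $(0,e^0)$. We put $\alpha=\max(0,-\inf\sigma')$.

**(H3)** $k:=\min_{[0,v_M]}P''>0$. If $\alpha>0$, then also $P''$ is nondecreasing, and
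$$P''+2sA'>0,\qquad \phi w_s'+sw_s>0\qquad\text{on }(0,v_M],\text{ for }-\alpha\le s<0.$$

Since $w_s(0)=0$, it follows that for $s\ge-\alpha$ and $0<v\le v_M$,
$$w_s'\ge k/2,\qquad w_s>0,\qquad f_s:=\phi+s\,w_s/w_s'>0. \tag{6}$$

**Remark 3.1.** Let $R=0$. Then $k>0$ follows from the hypothesis of [3] that $v\phi'$ is nondecreasing. The rest of (H3) holds if $P''$ is nondecreasing and $\alpha<\phi'(0)$. Indeed, $\phi(v)=\int_0^1P'(rv)\,dr$ is then convex, $P''\ge2\phi'(0)$, and
$$\phi w_s'+sw_s=v\phi\phi''+(\phi'+s)(2\phi+sv).$$
For Keller's drag, (H3) means $\alpha\tau<1$, and $f_s(v)=(1/\tau+s)v$.

Let $T_M$, assumed finite, be the first time at which the energy vanishes when $f\equiv f_M$. Arcs are intervals of positive length. An arc is *singular* if $e>0$ and $0<f<f_M$ a.e. on it.

When σ attains its maximum $\bar\sigma$, we denote by $e_-$ its smallest maximizer. If $\bar\sigma<f_Mv_M=P(v_M)$, the *critical speed* $v_c$ is defined by $P(v_c)=\bar\sigma$. We say that σ has a *long plateau* if, in addition, $\sigma=\bar\sigma$ on an interval $[e_-,e_+]\subset(0,e^0]$ with
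$$e_+-e_-\ge L:=\frac{f_Mv_M-\bar\sigma}{m}\,\log\frac{2v_MP'(v_M)}{k(v_M-v_c)^2},\qquad m:=\min_{[0,v_M]}\phi'. \tag{7}$$

### 3.2 Main results

We assume (H1)–(H3) and $T>T_M$, and write $\lambda=v(T)$ for the finishing speed.

**Theorem 3.2.** *Problem (4) has a solution. Every solution starts with a maximal force arc, ends with a zero energy arc, and satisfies $f>0$ a.e. on $\{e>0\}$. If φ is convex, the solution is unique, and $v-\lambda$ changes sign at most three times.*

**Theorem 3.3.** *Assume that (a) σ is nonincreasing, or (b) σ has a long plateau. For every solution there are times $0<t_1\le t_2\le t_z<T$ such that:*

1. *$f=f_M$ on $(0,t_1)$;*
2. *$(t_1,t_2)$ is empty or is a singular arc with nonincreasing speed;*
3. *on $(t_2,t_z)$, $f=f_M$ as long as $e>e_-$;*
4. *$e$ is nonincreasing on $[t_1,T]$ and vanishes exactly on $[t_z,T]$.*

*In case (a), $t_2=t_z$, so there are at most three arcs. In case (b), $v>\lambda>v_c$ on $[t_1,T)$.*

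Case (a) contains the structure statements of [3, Theorem 3.2(ii)] and [1, Theorem 3.2]. It also contains [3, Theorem 3.16] when $R$ is $C^2$ and the function $Q=P'$ of that paper has a positive derivative.

**Theorem 3.4.** *(i) In the setting of Theorem 3.3, let σ be piecewise affine with $n$ pieces, of which $n_+$ have positive slope. Assume that $f_s$ is strictly increasing for each of these positive slopes $s$. Then every solution consists of at most $2n+n_++1$ arcs. On each arc, either $f=f_M$, or $e=0$, or $e$ stays at a corner of σ, or $e$ lies inside a piece of slope $s$ and $f=f_s(v)$.*

*(ii) For $R=0$, $\phi(v)=v$ and $f_M=1$, there are $e^0$, $T$ and a positive concave $C^\infty$ uptake with a long plateau whose unique optimal strategy has infinitely many maximal force arcs.*

For the uptake (2), put $\gamma=\beta\tau$. For $\lambda\ge v_c$, let $V(\lambda)$ be the larger root of
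$$(1+\gamma)V^2-(2+\gamma)\lambda V+\tau\sigma_f=0.$$
Let $v_+$ be the speed at which the strategy $f\equiv f_M$ first reaches the upper corner $e_+$.

**Theorem 3.5.** *Let $R=0$ and $\phi(v)=v/\tau$. Let σ be given by (2), with $\alpha\tau<1$ and a long plateau between its corners $e_-<e_+$.*

*(i) The unique optimal race is made of the following arcs, in this order. Arcs 1 and 8 are always present, and those present among 2–6 are consecutive.*

| Arc | Force or energy | Speed |
|---|---|---|
| 1 | $f=f_M$ | increasing |
| 2 | $e>e_+$ | $\dot v=-\alpha v$ |
| 3 | $e=e_+$ | decreasing |
| 4 | $e_-<e<e_+$ | $v=\lambda+\sqrt{\lambda^2-v_c^2}$ |
| 5 | $e=e_-$ | decreasing |
| 6 | $0<e<e_-$ | $\dot v=\beta v$ |
| 7 | $f=f_M$ | increasing |
| 8 | $e=0$ | decreasing |

*(ii) If arc 1 ends with positive energy, then arc 7 is present if and only if $(1+\gamma)V(\lambda)>v_M$.*

*(iii) All eight arcs are present for large $T$ if*
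$$(1+\gamma)^2v_c<v_M\le(1+\gamma)V(v_c),\qquad v_c<(1-\alpha\tau)v_+. \tag{8}$$

**Remark 3.6.** Take the data of [3], namely $f_M=9$, $\bar\sigma=41.56$, $e^0=2409$, $e_-=0.2e^0$, $e_+=0.8e^0$ and $\sigma_f=\sigma_r=0$, with Keller's value $\tau=0.892$. Then $v_M\approx8.03$, $v_c\approx6.09$, $\alpha\tau=\gamma\approx0.077$ and $v_+>8$. The plateau has length about $1445$, while $L\approx97$. Also $(1+\gamma)^2v_c\approx7.06$ and $(1+\gamma)V(v_c)\approx12.6$. So all the hypotheses hold, and long races attain the bound of Theorem 3.4(i).

### 3.3 Optimality conditions

Let $\partial\sigma(e)$ be the set of $s$ such that $\sigma(e')\le\sigma(e)+s(e'-e)$ for all $e'\ge0$. This multifunction is nonincreasing and has a closed graph. In particular $\partial\sigma(0)=[\sigma'(0+),\infty)$, so the state constraint acts as one more corner of σ.

**Lemma 3.7.** *Along a feasible trajectory:*

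*(i) $0\le v<v_M$. If $v(t)=0$, then $f=0$ a.e. on $(0,t)$ and $e(t)\ge e^0$.*

*(ii) $\sigma(e)>0$ whenever $e>0$ and $v>0$.*

*(iii) If $e(t)=0$, then $f$ cannot equal $f_M$ a.e. on an interval $(t,t+\varepsilon)$.*

*Proof.* Point (i) follows from scalar comparison.

(ii) Let $e_m=\sup\{e:\sigma(e)\ge0\}\ge e^0$. By concavity, $\sigma>0$ on $(0,e_m)$. By (6), $P\ge\alpha K$, so $\dot E\le\sigma(E)+\alpha K-P\le\sigma(E)$. Hence $E\le e_m$, and $e<e_m$ when $v>0$.

(iii) We argue as in [3, Lemma 3.7]. Since $\dot e\ge\sigma(e)-f_Mv$ and $e\ge0$ before $t$, we have $\sigma(0)\le f_Mv(t)$. If $f=f_M$ after $t$, the speed increases, so $\dot e<Ce$ with $C$ a Lipschitz constant of σ. This forces $e<0$. □

The next result is proved in Appendix A. The function Ψ is the switching function of [3], with the opposite sign.

**Proposition 3.8.** *For every solution there are Lipschitz functions $p,\Psi$ on $[0,T]$ and a measurable selection $s(t)\in\partial\sigma(e(t))$ such that, with $W=p\,w_s(v)$,*
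$$\begin{gathered}\dot p=-sp,\qquad \dot\Psi=\phi'(v)\Psi+W-1,\qquad \Psi\,(f_M-f)=0\quad\text{a.e.},\\ \Psi\ge0,\qquad p>0\text{ on }[0,T),\qquad p(T)=\Psi(T)=0.\end{gathered} \tag{9}$$
*Moreover $\Psi(0)>0$, $\Psi=0$ on $\{e=0\}$, and $e=0$ near $T$.*

Set
$$\mathcal C=\{t\in(0,T):\Psi(t)=0\},\qquad t_1=\min\mathcal C,\qquad Y=\Psi\,(f_M-\phi(v)).$$
A *sprint* is a component $(a,b)$ of $\{\Psi>0\}$ other than $[0,t_1)$. Its ends belong to $\mathcal C$, and $e(a)>0$ by Lemma 3.7(iii).

**Lemma 3.9.** *(i) Almost everywhere, $\frac d{dt}(pF)=-W\dot v$ and $\dot Y=(W-1)\dot v$. At all times,*
$$v+Y+pF=\lambda,\qquad 0\le Y<v_M-v. \tag{10}$$

*(ii) On $\mathcal C$ we may take $s$ equal to $\hat s:=(1/p-P'(v))/A(v)$, which is locally Lipschitz on $(0,T)$. Then, at every point of $\mathcal C$,*
$$p\,w_s(v)=1,\qquad F=(\lambda-v)\,w_s(v). \tag{11}$$

*(iii) Writing $\dot s$ for the derivative of $\hat s$, we have a.e. on $\mathcal C$*
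$$w_s'\dot v+A\dot s=sw_s,\qquad \dot e\,\dot s\le0, \tag{12}$$
*and $\dot v$ lies between $sw_s/w_s'$ and $F/A$.*

*Proof.* (i) The chain rule for concave functions gives $\frac d{dt}\sigma(e)=s\dot e$ a.e. With (5) and (9), this yields the derivative of $pF$. Off $\mathcal C$, the formula for $\dot Y$ follows from $f=f_M$. A.e. on $\mathcal C$ we have $\dot\Psi=0$, hence $W=1$ and $\dot Y=0$.

Thus $v+Y+pF$ is constant, and its value at $T$ is λ. If $\Psi(t)>0$ and $b$ is the next zero of Ψ, then $\dot Y\ge-\dot v$ on $(t,b)$. So $Y(t)\le v(b)-v(t)<v_M-v(t)$.

(ii) We have $\dot\Psi=\phi'\Psi+pA(s-\hat s)$, so $s=\hat s$ a.e. on $\mathcal C$. Suppose that $\hat s(t)\notin\partial\sigma(e(t))$ at some $t\in\mathcal C$. Near $t$, the difference $s-\hat s$ then has a fixed sign and stays away from zero. So Ψ is strictly monotone near its minimum point $t$, which is impossible. Now (11) follows from (10).

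(iii) Differentiating $w_{\hat s}(v)=1/p$ gives the equality in (12). The inequality follows from the monotonicity of $\partial\sigma$, by taking difference quotients within $\mathcal C$. Finally,
$$(w_s'\dot v-sw_s)(A\dot v-F)=A\dot s\dot e\le0.\qquad\square$$

### 3.4 Uniqueness and variations of the speed

The next lemma is a sufficiency argument of Mangasarian's type [7]. See [9] for a recent use of this method for a turning runner with no energy variable.

**Lemma 3.10.** *Let φ be convex. A feasible trajectory that admits Lipschitz $p,\Psi$ and a selection $s\in\partial\sigma(e)$ satisfying (9) is the unique solution of (4).*

*Proof.* Let δ denote the value of a quantity along another feasible trajectory minus its value along the given one. By (5) and (9),
$$\begin{aligned}\delta v+\frac d{dt}(p\,\delta E+\Psi\,\delta v)={}&p(\delta\sigma-s\,\delta e)-p(\delta P+s\,\delta K-w_s\delta v)\\&-\Psi(\delta\phi-\phi'\delta v)+\Psi\,\delta f.\end{aligned}$$
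The four terms on the right are nonpositive. By (6), the second is at most $-kp(\delta v)^2/4$. The boundary terms vanish on integration, so
$$\int_0^T\delta v\,dt\le-\frac k4\int_0^Tp\,(\delta v)^2dt.$$
The speed determines the force, and the conclusion follows. □

The next formula is related to the monotonicity property of concave-convex Hamiltonian systems [8].

**Lemma 3.11.** *Let φ be convex and set $\Theta=\hat s\,(v-\lambda)$. For $a<b$ in $\mathcal C$,*
$$\Theta(b)-\Theta(a)\ge\frac k2\int_a^bp\,\dot v^2dt. \tag{13}$$

*Proof.* By (11) and (12), $\dot\Theta=p(w_s'\dot v^2-\dot s\dot e)$ a.e. on $\mathcal C$. Since Θ is locally Lipschitz, it remains to treat the case of a sprint $(a,b)$.

Put $g=p\dot e$ and $B=\phi'\Psi+pP'-1$. On the sprint, $\dot g=-pf_M\dot v<0$. Hence $e$ is strictly monotone on each of at most two subintervals. So $s$ has bounded variation and $-g\,ds\ge0$. Using $f_M+\phi'A-P'=A'(f_M-\phi)$, we obtain
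$$d(B\dot v-sg)=(\phi''\Psi+pw_s')\dot v^2dt-g\,ds\ge\frac k2p\dot v^2dt.$$
By (11), the limits of $B\dot v-sg$ at the two ends are
$$\Theta(a)+(s(a)-s(a+))\,g(a+)\quad\text{and}\quad\Theta(b)+(s(b)-s(b-))\,g(b-).$$
As $\partial\sigma$ is nonincreasing, the first is at least $\Theta(a)$ and the second is at most $\Theta(b)$. □

*Proof of Theorem 3.2.* The control $f=0$ is feasible and (3) is affine in $f$, so weak-∗ compactness gives existence. Proposition 3.8 provides the first and last arcs.

Off $\mathcal C$ we have $f=f_M$. A.e. on $\mathcal C$, Lemma 3.9(iii) places $f$ between $f_s(v)$ and $(\sigma(e)+R(v))/A(v)$. Both are positive when $e>0$.

Let φ be convex. Uniqueness follows from Lemma 3.10. If $v-\lambda$ changed sign four times, then $v$ would reach λ from above at two times $a<b<T$. Both lie in $\mathcal C$, since $v$ increases elsewhere. Then $\Theta(a)=\Theta(b)=0$, and (13) makes $v$ constant on $[a,b]$, a contradiction. □

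### 3.5 Order of the arcs

In this subsection σ is nonincreasing or has a long plateau. In the first case $e_-=0$, and $\bar\sigma=\sigma(0)<f_Mv_M$ by the proof of Lemma 3.7(iii). So $v_c$ is defined in both cases.

**Lemma 3.12.** *If $\lambda\ge v_c$, then $\dot e\le0$ a.e. on $\mathcal C\cap\{v>\lambda\}$.*

*Proof.* By (5), (11) and (12),
$$w_s'\dot e-A^2\dot s=-w_s\big[w_s'(v-\lambda)+sA\big].$$
Since $\dot e\dot s\le0$, it suffices to show that the bracket is positive. This is clear if $s\ge0$. If $s<0$, then $P''$ is nondecreasing. Using $\sigma(e)\le P(\lambda)$, we get
$$(v-\lambda)(P'(v)+sA)=P(v)-\sigma(e)\ge(v-\lambda)P'(v)-\tfrac12P''(v)(v-\lambda)^2.$$
So $sA\ge-\frac12P''(v)(v-\lambda)$. The bracket is therefore at least $(\frac12P''+sA')(v-\lambda)>0$. □

**Lemma 3.13.** *If $(a,b)$ is a sprint with $F(a)\le0$, then $e$ is strictly decreasing on it and $e(b)<e_-$.*

*Proof.* By Lemma 3.9(i), $pF$ decreases on the sprint. Hence $\dot e=F-A\dot v<0$. If $e(b)\ge e_-$, then $s\le0$ on $(a,b)$, so $p(b)\ge p(a)$. Also $s(b)\ge s(a)$ and $v(b)>v(a)$. This is incompatible with $pw_s(v)=1$ at both ends. □

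**Lemma 3.14.** *If σ has a long plateau, then $v>\lambda>v_c$ on $[t_1,T)$.*

*Proof.* Let θ be the first time at which $e=e_-$, and let $\theta'$ be the last earlier time at which $e=e_+$. On $J=(\theta',\theta)$ we have $s=0$, so $p$ equals a constant $\bar p>0$. On $\mathcal C\cap J$, the speed can only take the value $\bar v$ given by $\bar pP'(\bar v)=1$. We first prove that
$$\bar pP'(v_c)<1\qquad\text{and}\qquad\lambda>v_c. \tag{14}$$

a) Suppose that $\mathcal C\cap J\ne\emptyset$ and $\bar v>v_c$. By (11),
$$\lambda=\bar v-\frac{P(\bar v)-P(v_c)}{P'(\bar v)}.$$
Strict convexity of $P$ gives (14).

b) Otherwise, $\dot v=0$ and $\dot e\ge0$ a.e. on $\mathcal C\cap J$. On $J\setminus\mathcal C$ we have $\dot v\ge m(v_M-v)$ and $\dot e>\bar\sigma-f_Mv_M$. Put
$$\rho=\frac{k(v_M-v_c)}{2P'(v_M)}<1,\qquad \Delta_1=\frac1m\log\frac{v_M}{v_M-v_c},\qquad \Delta_2=\frac1m\log\frac1\rho.$$
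By (7), $J\setminus\mathcal C$ has measure greater than $\Delta_1+\Delta_2$. Choose $t\in J$ such that $(t,\theta)\setminus\mathcal C$ has measure $\Delta_2$. Then $u=v(t)$ and $u'=v(\theta)$ satisfy
$$v_c<u<u',\qquad v_M-u'\le\rho(v_M-u).$$
Applying (10) at $t$ and at θ gives
$$\bar p\,(P(u)-\bar\sigma)\ge u-\lambda,\qquad \bar p\,(P(u')-\bar\sigma)<v_M-\lambda. \tag{15}$$
Let $q=(P(u)-P(v_c))/(u-v_c)$, so that $q>P'(v_c)$. Second divided differences of $P$ are at least $k/2$. Therefore
$$P(v_M)-P(u)\ge(v_M-u)\big(q+\tfrac k2(v_M-v_c)\big),$$
while the choice of ρ gives
$$P(v_M)-P(u')\le(v_M-u)\tfrac k2(v_M-v_c).$$
Hence $P(u')-P(u)\ge q(v_M-u)$. Subtracting the inequalities in (15) now yields $\bar pq<1$. It follows that $\bar pP'(v_c)<1$ and $\lambda\ge u-\bar pq(u-v_c)>v_c$. This proves (14).

c) We show that $v(t_1)>v_c$. If $t_1\ge\theta$, we are in case b), and $v(t_1)\ge u'>v_c$. If $t_1<\theta$, we use that $s\le0$ and $p$ is nondecreasing on $[0,\theta)$. This gives
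$$P'(v(t_1))\ge1/p(t_1)\ge1/\bar p>P'(v_c).$$
Thus $F(t_1)<0$, and $v(t_1)>\lambda$ by (11). A first return of $v$ to λ before $T$ would occur in $\mathcal C$. There (11) would give $P(\lambda)=\sigma(e)\le\bar\sigma$, contrary to (14). □

*Proof of Theorem 3.3.* (a) Let $J$ be a component of $\{e>0\}$ that meets $\mathcal C$, and let $c\in\mathcal C$ be its right end. For $a\in J\cap\mathcal C$ we have $p(c)\ge p(a)$ and $s(c)\ge s(a)$. By (11),
$$v(c)\le v(a),\qquad\text{hence}\qquad E(c)<E(a). \tag{16}$$
The first inequality shows that no sprint ends at $c$, so $c$ is a limit of such points $a$. The second then gives $F(c)\le0$, that is, $v(c)\ge\lambda$.

Thus $v\ge\lambda$ and $F\le0$ on $\mathcal C\cap\{e>0\}$. Since $e_-=0$, Lemma 3.13 excludes sprints, and $\mathcal C=[t_1,T)$.

If $e\equiv0$ on $[t_1,T]$, we are done. Otherwise, by Lemma 3.9(iii), $v$ is nonincreasing on each interval $J\cap\mathcal C$. Moreover $v>\lambda$ there, since otherwise $v\equiv\lambda$ and $F\equiv0$ up to $c$, contrary to (16).

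Let $t_z=\sup\{t:e(t)>0\}$. Then $F(t_z)\le0$, so $v(t_z)\ge v_c$. On $(t_z,T)$ we have $A\dot v=\bar\sigma-P(v)$, whence $\lambda\ge v_c$. By Lemma 3.12, $e$ is nonincreasing on $[t_1,T]$. Finally, $0<f\le\phi(v)<f_M$ a.e. on $(t_1,t_z)$, and we take $t_2=t_z$.

(b) By Lemma 3.14, $v>\lambda>v_c$ and $F<0$ on $[t_1,T)$. Lemmas 3.12 and 3.13 give point 4. Put
$$t_2=\inf\{t\ge t_1:\Psi(t)>0\text{ or }e(t)\le e_-\}.$$
On $(t_1,t_2)\subset\mathcal C$ we have $s\le0$ and $F<0$, so point 2 follows as in (a). If $e(t_2)>e_-$, sprints start at $t_2$ or arbitrarily soon after it. Each lasts until $e<e_-$, which proves point 3. □

### 3.6 Piecewise affine uptake

*Proof of Theorem 3.4.* Part (ii) is proved in Appendix B. We prove (i).

Let $(a,b)$ be a sprint. By Lemma 3.13, it enters an open piece of positive slope. Let $I$ be the first such piece, $s$ its slope, and $a'\ge a$ the entry time. On $(a,a')$, both $p$ and the slope are nondecreasing and $v$ increases. So $W>1$ there, and $W(a'+)\ge1$. While $e\in I$,
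$$\dot W=p\,w_s'(v)\,(f_M-f_s(v)). \tag{17}$$
So $W$ strictly increases and then strictly decreases, with either stage possibly absent.

If $e(b)\in I$, then $W(b-)=1$. This forces $W>1$ a.e. on $(a,b)$, hence $\Psi(b)>0$, which is false. Thus every sprint reaches the lower end of the first piece of positive slope that it enters. Since $e$ is nonincreasing, there are at most $n_+$ sprints.

The same argument shows that no sprint has both ends in one open piece. Hence the times of $\mathcal C$ spent in a given open piece form an interval. On it $\dot s=0$, and (12) gives $f=f_s(v)$. The times spent at a given corner after $t_1$ also form an interval.

Counting the first and last arcs, we obtain at most $2+n+(n-1)+n_+$ arcs. □

*Proof of Theorem 3.5.* (i) There is at most one sprint, and it ends at $t_z$. So $\mathcal C\cap(0,t_z)$ is an interval, possibly empty, along which $e$ is nonincreasing. Inside a piece of slope $s$ we have $\dot v=sv$, and on an arc of constant energy $v\dot v=F<0$. Since $s$ is continuous on $\mathcal C$, passing from one piece to the next within $\mathcal C$ requires a positive time at the corner. Finally, (11) reads
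$$v^2-2\lambda v+\tau\sigma(e)+s\tau v(v-\lambda)=0\quad\text{on }\mathcal C. \tag{18}$$
Together with $v>\lambda$, this gives the speed on arc 4.

(ii) At $t_z$ we have $s\ge\beta$. By (18), $v(t_z)\le V(\lambda)$, with equality if $s(t_z)=\beta$. Let $t_1<t_z$.

If there is no sprint, arc 6 ends at $t_z$, so $s(t_z)=\beta$. The bound $f_\beta(v)\le f_M$ then gives $(1+\gamma)V(\lambda)\le v_M$.

If there is a sprint, $W$ must decrease somewhere on it. By (17), $f_\beta(v(t_z))>f_M$, and so $(1+\gamma)V(\lambda)>v_M$.

(iii) We first show that a sprint $(a,b)$ satisfies
$$v(a)>v_M/(1+\gamma)^2. \tag{19}$$
Continue its speed to all $t\ge a$ with $f=f_M$, and put $G(t)=\exp(-\beta(t-a))\,v(t)/v(a)$. Since $s(a)\le s\le\beta$ on the sprint, we have $W\ge G$ there. By Lemma 3.9(i),
$$\int_a^b(G-1)\dot v\,dt\le Y(b)-Y(a)=0.$$
The function $G$ is strictly log-concave and $G(a)=1$, so $G<1$ after $b$. The integral over $(a,\infty)$ is therefore negative. The substitution $x=\exp(-(t-a)/\tau)$ turns this into
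$$\frac{v_M}{1+\gamma}-\frac{v_M-v(a)}{2+\gamma}<v(a),$$
which is (19).

Now let $T\to\infty$. Since $t_1\le T_M$ and $E(t_1)$ is bounded, (5) gives times $t^\circ\in(t_1,T)$ with $F(t^\circ)\to0$. On $[t_z,T]$ we have $-F\ge\bar\sigma-\sigma_f$, so $t^\circ<t_z$ for large $T$. Also $-F\ge P(v)-\bar\sigma>0$ on $[t_1,T)$, so both $v(t^\circ)$ and λ tend to $v_c$.

We claim that $e(t_1)>e_+$ for large $T$. Otherwise $v(t_1)\ge v_+$ along a sequence $T\to\infty$. If $e(t_1)<e_-$, the speed increases on $(t_1,t_z)$, contradicting $v(t^\circ)\to v_c$. If $e(t_1)\in[e_-,e_+]$, we use (18) with $s\ge-\alpha$. Any limit $u\ge v_+$ of $v(t_1)$ then satisfies $(u-v_c)^2\le\alpha\tau u(u-v_c)$, contradicting (8).

Since $V(\lambda)>V(v_c)$, the proof of (ii) and (8) show that a sprint $(a,t_z)$ exists. By (8) and (19), $v(a)>v(t^\circ)$ for large $T$, and so $t^\circ<a$. The speed is nonincreasing on arcs 2–5, which forces $e(a)<e_-$. Hence all eight arcs occur. □

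## 4 Conclusion

Under (H1)–(H3), the three-arc theorem of [3] extends from constant to nonincreasing concave uptakes. For a convex drag, the optimal race is unique with no monotonicity assumption on σ.

For Keller's drag and the uptake (2) with a long plateau, the race has at most eight arcs. Under (8), long races have the fast start, steady middle and final sprint seen in simulations. They also contain a deceleration at each corner of σ, and a last one at zero energy.

We have not treated nonconcave uptakes or bounds on $\dot f$. When σ is neither nonincreasing nor has a long plateau, Theorem 3.2 applies, but we do not determine the order of the intermediate arcs.

## A Construction of the multipliers

We prove Proposition 3.8. The proof adapts Lemmas 3.8, 3.12 and 3.15(i) of [3], and the exclusion of zero force arcs in [1], to a nonsmooth σ that may vanish at $0$.

Extend σ affinely to $e<0$ with slope $\sigma'(0+)$. We use the nonsmooth maximum principle with state constraints [10, Theorem 9.3.1]. It provides

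- a number $\lambda_0\ge0$ and a measure $\mu\ge0$ supported in $\{e=0\}$, not both zero;
- a measurable supergradient $\xi(t)$ of the extended σ at $e(t)$;
- costates $p_v$, absolutely continuous, and $p$, right continuous with bounded variation.

They satisfy
$$\dot p_v=-\lambda_0+\phi'p_v+p(fA'-R'),\qquad dp=-\xi p\,dt-d\mu,\qquad p_v(T)=p(T)=0.$$
Moreover, $f$ maximizes $\Psi f$ over $[0,f_M]$ a.e., where $\Psi=p_v-pA$. Thus $p\ge0$ and, with $U=p\,w_\xi(v)\ge0$,
$$d\Psi=(\phi'\Psi+U-\lambda_0)\,dt+A\,d\mu,\qquad\Psi(T)=0. \tag{20}$$

**a) Qualification.** Suppose that $\lambda_0=0$. Then $\mu\ne0$, so $e$ has a first zero $t_0$, and $v>0$ on $[t_0,T]$. By (20), $\Psi<0$ on $[0,t_0)$. So $f=0$ there and $e(t_0)\ge e^0$, a contradiction. We take $\lambda_0=1$.

**b) Sign of Ψ.** Call the model *degenerate* if $R\equiv0$ and $\sigma(0)=0$. In that case $e$ stays at zero once it vanishes.

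Suppose that $\Psi(t)<0$, with $e(t)>0$ if the model is degenerate. Let $(a,b)$, with $a\le t<b$, be a maximal open interval on which $\Psi<0$. There $f=0$. By Lemma 3.7, either $v=0$ and $e\ge e^0$ on $(a,b)$, or $v(a)>0$ and $e$ is strictly increasing. In both cases $\mu((a,b])=0$, and Ψ is continuous at $b$ with $\Psi(b)=0$.

In the first case, $U=0$. In the second, $a>0$ and $\Psi(a)=0$, because Ψ only jumps upward. By concavity ξ is nonincreasing, so (6) gives
$$dU=pA\,d\xi-p(\phi w_\xi'+\xi w_\xi)\,dt\le0.$$
Since Ψ becomes negative, $U<1$ at times arbitrarily close to $a$, and hence on all of $(a,b)$.

In both cases $\dot\Psi<0$ on $(a,b)$, which contradicts $\Psi(b)=0$.

**c) The degenerate case.** It remains to treat a degenerate model in which $e$ first vanishes at $t_0<T$. After $t_0$ we have $e=f=0$, so $\Psi\le0$ there. By b), $0\le\Psi(t_0-)\le\Psi(t_0)\le0$. Thus Ψ and $p$ are continuous at $t_0$. Also $\xi\to\sigma'(0+)$ at $t_0$, and $\Psi\ge0$ before $t_0$, so $U(t_0)\le1$.

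On $[t_0,T]$, the equation for $p_v$ does not involve $p$. On this interval we replace $p$ by $p_v/v\ge0$, and $d\mu$ by $(1-U)\,dt/v$, with $U$ computed from the new $p$. The costate equations still hold, and $\Psi=0$. Since $\dot U\le(U-1)w_\xi/v$, we have $U\le1$, so the new measure is nonnegative.

We may therefore assume that $\Psi\ge0$ on $[0,T]$ in all cases.

**d) Regularity.** By right continuity and Lemma 3.7(iii), $\Psi=0$ on $\{e=0\}$. An atom of μ would give $\Psi(t-)<0$, so μ has no atoms.

The derivative of a continuous function of bounded variation gives no mass to any Borel subset of a level set. Hence (20) gives $A\,d\mu=(1-U)\,dt$ on $\{e=0\}$. So μ has a bounded density $\dot\mu$, and $p$ and Ψ are Lipschitz.

**e) The ends of the race.** Let $t^*=\max(\{0\}\cup\operatorname{supp}\mu)$. If $t^*<T$, then $p=0$ and $\Psi>0$ on $(t^*,T)$. This contradicts Lemma 3.7(iii), applied at $t^*$ if $t^*>0$ and at $T_M$ otherwise. So $t^*=T$. It follows that $p>0$ on $[0,T)$, and that $e$ has zeros arbitrarily close to $T$ on its left.

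Near $T$ we have $\phi'\Psi+U-1<0$. If $e$ became positive after one of these zeros, Ψ would become negative. So $e=0$ near $T$.

Near $0$, the measure μ vanishes and $U$ is small. So $\Psi(0)=0$ would also make Ψ negative, and therefore $\Psi(0)>0$.

Finally, $s=\xi+\dot\mu/p$ belongs to $\partial\sigma(e)$ and satisfies (9). □

## B A race with infinitely many maximal force arcs

We prove Theorem 3.4(ii). We first construct a trajectory and its multipliers, and then read off σ. Here $v_M=1$, $P=v^2$ and $w_s=(2+s)v$.

**a) Middle part.** Let $r$ be a shifted time. Take a smooth nondecreasing function $h$ with $h=1$ for $r\le0$, $h>1$ for $r>0$, and $h=2$ for $r\ge1$. Solve
$$\dot u=h-u,\qquad \dot z=2(z+\dot u),\qquad u=1\text{ and }z=0\text{ for }r\le0.$$
Then $\dot u>0$ for $r>0$, and $z\to\infty$. Fix $\ell>1$ with $z(\ell)>3$.

Now modify $h$ on $(\ell,\ell+1)$, keeping it smooth with values in $[0,2]$. We require that it vanish on infinitely many intervals, separated by intervals where it is positive. With $u$ recomputed, put $f=1-\varepsilon h$ and $v=1-\varepsilon u$, so that $\dot v=f-v$. For $r\le\ell+1$, solve
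$$\dot s=(2+s)(s-\dot v/v),\qquad \dot\Sigma=s(\Sigma-fv),\qquad s=0\text{ and }\Sigma=\tfrac12\text{ for }r\le0.$$
As $\varepsilon\to0$, we have $s=O(\varepsilon)$, $s(\ell)/\varepsilon\to z(\ell)$, $\Sigma\to1/2$ and $fv\to1$, uniformly in $r$. Fix ε small.

On $(0,\ell]$, $s$ increases because $\dot v<0$. It keeps increasing on $[\ell,\ell+1]$, because there
$$\dot v/v\le\frac{2\varepsilon}{1-2\varepsilon}<3\varepsilon<s(\ell).$$
Define
$$e(r)=\int_r^{\ell+1}(fv-\Sigma),\qquad \sigma(e(r))=\Sigma(r).$$
The map $r\mapsto e(r)$ is a decreasing diffeomorphism onto $\mathbb R_+$, and $\sigma'(e(r))=s(r)$. So σ is smooth, positive, nondecreasing and concave. It equals $1/2$ above the energy level reached at $r=0$.

With $\Psi=0$ and $p=1/((2+s)v)$, the differential equations in (9) hold. The quantity $\lambda:=v+p(\Sigma-v^2)$ is constant, and it is close to $3/4$.

**b) Start.** Run at maximal force from rest up to the speed $1-\varepsilon$, and keep this speed until $r=0$. Choose $e^0$ so that the energies match. If the constant speed stage is long enough, the energy stays on the plateau during both stages and (7) holds.

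Take $s=0$ and $p=1/(2(1-\varepsilon))$. On the first arc $W<1$, so integrating backward from $\Psi=0$ gives $\Psi>0$.

**c) Finish.** After $r=\ell+1$, keep $e=0$ by using $f=\sigma(0)/v$, and stop when $v=\lambda$. This happens at a finite time $T$, since $\sigma(0)<\lambda^2$. On this arc put
$$\Psi=0,\qquad p=\frac{v-\lambda}{v^2-\sigma(0)},\qquad s=\frac1{pv}-2.$$
Then $p$ and $s$ are continuous at the junction, $\dot p=-sp$, and $p(T)=0$. The derivative $ds/dv$ has the sign of $-\lambda v^2+2\sigma(0)v-\sigma(0)\lambda$, which is negative. As $v$ decreases, we get $s\ge\sigma'(0+)$, that is, $s\in\partial\sigma(0)$.

Thus (9) holds on $[0,T]$. By Lemma 3.10, this strategy is the unique optimal one. It has a separate maximal force arc on each of the intervals where $h$ vanishes. □
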